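# KENDALL'S TAU FROM BIVARIATE CASE 2 INTERVAL CENSORED DATA WITH AN UNKNOWN ARCHIMEDEAN GENERATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the association of two interval censored event times without choosing a parametric copula. The copula is assumed to be Archimedean, with an unknown cross-ratio function that is at least one and is bounded together with three derivatives. The marginal distributions need only be continuous. The monitoring times are independent of the event times. They may be common to both events and separated by a minimum gap. On the marginal cumulative hazard scale, we require their density to be at least a multiple of $e^{-\gamma p}$ on a known strip parallel to the diagonal. For $\gamma<3$, we construct an estimator of Kendall's tau that is root-$n$ consistent and asymptotically normal, with a closed-form standard error. The threshold is sharp: for $\gamma\ge3$, no estimator is uniformly root-$n$ consistent, and the minimax risk is $n^{-2/(\gamma+1)+o(1)}$. We also estimate the whole copula uniformly. Under bounded follow-up, we obtain root-$n$ inference for smooth averages of the cross-ratio.

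**2010 Mathematics Subject Classification:** 62N01, 62G20, 62H20.

**Keywords and phrases:** Archimedean copula, case 2 interval censored data, cross-ratio function, Kendall's tau, minimax rate, one-step estimator.

## 1. Introduction

Case 2 interval censoring occurs when a subject is examined twice and an event is only known to precede the first visit, fall between the visits, or follow the second. When two events are recorded for each subject, the main questions concern their association and their joint distribution. Often both events are assessed at the same visits.

The usual approach assumes a parametric copula. Wang and Ding [18] developed two-stage inference for current status data, and Sun et al. [14] did so for case 2 data. Wu and Gao [20] estimated the marginals by splines and proved consistency for the Clayton association parameter, from which Kendall's tau is computed. They left an easily computed standard error for future work. Sun and Ding [15] allowed covariates and a two-parameter Archimedean family. In all these methods, the validity of the reported tau depends on the chosen family.

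Other authors avoid copula families. Betensky and Finkelstein [1] estimated tau by imputation, and Bogaerts and Lesaffre [2] used a smooth density estimate. Jewell et al. [9] treated functionals identified from one common visit. Wu et al. [21] estimated the joint distribution by splines and derived an asymptotically normal test of dependence.

Some structure is nevertheless necessary. If common visits are at least $\eta$ apart, the joint survival function $S(s,t)$ is never observed on $0<t-s<\eta$. Start from independent exponential times and add to $S$ a small smooth nonnegative bump supported in that band. This changes tau and leaves the law of the data unchanged.

We assume that the copula is Archimedean and leave its generator unknown. Such models have been studied for complete data by Genest and Rivest [5], for right censored data by Wang and Wells [19], and recently for dependent censoring by Tedesco [16]. They are also related to additive regression with an unknown link [8]. We know of no root-$n$ theory for tau in this model under interval censoring.

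We make three contributions, under the conditions of Section 3.

1. We give an asymptotically normal estimator of tau with an explicit standard error. It needs no smoothness of the marginals or of the monitoring density.
2. We determine how much late monitoring this requires. In the basic exponential example, root-$n$ estimation is possible exactly when the survival function of the visits decays more slowly than the cube of the marginal survival function.
3. We estimate the copula on the whole unit square, and we give a version of the association result for bounded follow-up.

Two known identities underlie the construction. The ratio of the partial derivatives of an Archimedean copula determines its generator, as used by Honoré [7]. Its cross-ratio is constant along level curves, as shown by Oakes [12]. We combine them to express the first variation of tau as an integral over a strip away from the diagonal. We also use standard ideas from multiscale fitting [3], sampling inequalities [10], orthogonal residuals [11] and sample splitting [13].

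Section 2 defines the estimators and Section 3 states their properties. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Semiparametric Estimation

### 2.1. Model and data

Let $T_j$ have cumulative hazard $H_j$ and monitoring times $U_j<V_j$, for $j=1,2$. We observe $n$ independent subjects. Put $U=U_1$ and $V=V_2$. With common visits, these are the first and second visits. Our estimators use
$$U,\quad V,\quad Y_1=I(T_1>U),\quad Y_2=I(T_2>V).$$

For a known constant $M$, let
$$\mathcal A=\{\alpha\in C^3[0,\infty):\ \alpha\ge0,\ |\alpha^{(j)}|\le M,\ j=0,1,2,3\}.$$
For $\alpha\in\mathcal A$, define
$$A(t)=\int_0^t\alpha,\qquad \Phi(t)=\int_0^te^{A},\qquad J(p,q)=\Phi^{-1}\{\Phi(p)+\Phi(q)\}.$$
Then $C_\alpha(e^{-p},e^{-q})=e^{-J(p,q)}$ is the Archimedean copula with generator $\Phi(-\log u)$. Its cross-ratio is $1+\alpha(J)$, and constant $\alpha$ gives the Clayton family. The model is
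$$P(T_1>t_1,T_2>t_2)=\exp\{-J(H_1(t_1),H_2(t_2))\}.\tag{1}$$
Writing $J_p,J_q,J_{pq}$ for partial derivatives, we have
$$J_p=e^{A(p)-A(J)},\qquad J_q=e^{A(q)-A(J)},\qquad J_{pq}=-\alpha(J)J_pJ_q.\tag{2}$$

For a generator $\varphi$, Kendall's tau is $1+4\int_0^1\varphi/\varphi'$ [4]. Hence
$$\tau(\alpha)=1-4\iint_{0<s<t}e^{-2t-A(t)+A(s)}\,ds\,dt.\tag{3}$$
Its derivative in the direction $\dot\alpha$ is $\int W_\alpha\dot\alpha$, where
$$W_\alpha(t)=4\Phi(t)\int_t^\infty e^{-2x-A(x)}\,dx.$$

Fix constants $\gamma>0$ and $c>4h>0$, and define the strips
$$\mathcal R_j=\{(p,q):p\ge0,\ |q-p-c|\le jh\},\qquad j=1,\dots,4.$$
The monitoring times enter through $Z=(H_1(U),H_2(V))$.

### 2.2. Pilot estimators of the marginals and the generator

Put
$$L=\log n,\qquad t_n=\frac{L-\sqrt L}{\gamma+1},\qquad \delta(t)=L\{e^{(\gamma+1)t}/n\}^{1/3}.$$
The first $n_0=\lfloor n/L\rfloor$ subjects form the pilot sample, and the others form the main sample.

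Let $e^{-\tilde H_1}$ and $e^{-\tilde H_2}$ be the nonincreasing least squares regressions of $Y_1$ on $U$ and of $Y_2$ on $V$ in the pilot sample, extended as step functions. These are the current status NPMLEs [6]. For every subject, put $\tilde Z_i=(\tilde p_i,\tilde q_i)=(\tilde H_1(U_i),\tilde H_2(V_i))$.

For a half-open dyadic square $B$, let $p_B$ be its smallest first coordinate. Define
$$N_B=\sum Y_{1i}Y_{2i},\qquad \mu_B(\alpha)=\sum e^{-J(\tilde Z_i)},$$
summing over pilot subjects with $\tilde Z_i\in B$. Choose $\hat\alpha\in\mathcal A$ to satisfy
$$\left|\sqrt{N_B}-\sqrt{\mu_B(\hat\alpha)}\right|\le L+\delta(p_B)\sqrt{N_B}\tag{4}$$
for all dyadic squares $B\subset\mathcal R_3\cap\{p\le t_n+4\}$ with side between $1/n$ and $1$.

For definiteness, take the first solution in a fixed countable subset of $\mathcal A$ that is dense for locally uniform convergence. Set $\hat\alpha=0$ if there is none. Hats will mark quantities computed from $\hat\alpha$.

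### 2.3. Estimators of the association and the joint distribution

We estimate the copula by $\hat C=C_{\hat\alpha}$. Inserting marginal estimates gives an estimator of the joint survival function.

For tau, we correct $\tau(\hat\alpha)$ by a weighted sum of residuals. Fix a smooth probability density $\pi$ supported in $[c-h,c+h]$. Fix also a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\alpha\in\mathcal A$ and $f\in C^2[0,\infty)$ with $f(0)=0$, put
$$\omega_1=f(p)\chi(p-2c)\pi(q-p),\qquad \omega_2=f(J)\{1-\chi(J-2c)\}\pi(q-p)\frac{J_p+J_q}{J_q},$$
$$\kappa_{\alpha,f}=\partial_p\!\left(\frac{\partial_p\omega_1}{J_p}\right)-\partial_q\!\left(\frac{\partial_p\omega_1}{J_q}\right)+\alpha(J)\,\partial_q\omega_2-\partial_p\!\left(\frac{\partial_q\omega_2}{J_p}\right).\tag{5}$$
This function is supported in $\mathcal R_1$. Let $\hat f(t)=W_{\hat\alpha}(t)\chi(t-t_n+1)$ and $\hat\kappa=\kappa_{\hat\alpha,\hat f}$.

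For each integer $j\ge0$, let $b_j$ be the largest power of $2$ not exceeding $\min\{1,\delta(j)^{4/5}\}$. Partition $[j,j+1)\times[0,\infty)$ into dyadic squares of side $b_j$. Let $n_B$ count the main-sample points $\tilde Z_i$ in such a square $B$. For each of these subjects, set
$$k_i=\frac1{n_B}\iint_B\hat\kappa,$$
$$e_i=Y_{1i}Y_{2i}e^{\hat J}-1-\hat J_p(Y_{1i}e^{\tilde p_i}-1)-\hat J_q(Y_{2i}e^{\tilde q_i}-1),\tag{6}$$
with $\hat J$ and its derivatives evaluated at $\tilde Z_i$. The last two terms of (6) cancel the first-order effect of estimating the marginals. Finally, define
$$\hat\tau=\tau(\hat\alpha)-\sum_ik_ie_i,\qquad \hat\sigma^2=n\sum_ik_i^2e_i^2,\tag{7}$$
and truncate $\hat\tau$ to $[-1,1]$.

## 3. Asymptotic Properties

We use the following conditions.

**(C1)** The monitoring times are independent of $(T_1,T_2)$, and both marginal distributions are continuous.

**(C2)** Model (1) holds with $\alpha=\alpha_0\in\mathcal A$.

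**(C3)** On $\mathcal R_4$, the law of $Z$ has a density $g$ satisfying $g(p,q)\ge g_0e^{-\gamma p}$, where $g_0>0$.

Let $\mathcal P_\gamma$ be the class of all laws satisfying (C1)–(C3) with given $M,c,h,g_0,\gamma$. Write $\tau_0=\tau(\alpha_0)$.

**Theorem 1.** *Uniformly over $\mathcal P_\gamma$, with probability $1-O(1/n)$,*
$$\sup_{u,v\in[0,1]}|\hat C(u,v)-C_{\alpha_0}(u,v)|\le n^{-1/\max(3,\gamma+1)+o(1)}.$$

**Remark 1.** Copulas are 1-Lipschitz in each argument. Thus the error of $\hat C(\hat S_1,\hat S_2)$ is at most this bound plus the errors of the marginal estimators $\hat S_j$. For $\gamma\le2$, the unknown generator costs no power of $n$ relative to cube-root marginal estimators.

For the main result, define at $\alpha_0$
$$\Gamma=e^J-1-(2J_p-J_p^2)(e^p-1)-(2J_q-J_q^2)(e^q-1)+2J_pJ_q(e^{p+q-J}-1).$$
This is the conditional variance of (6) at the true parameters.

**Theorem 2.** *(a) If $\gamma<3$, then $\sup_{\mathcal P_\gamma}\mathbb E|\hat\tau-\tau_0|=O(n^{-1/2})$. Moreover, for every law in $\mathcal P_\gamma$,*
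$$\sqrt n(\hat\tau-\tau_0)\to_dN(0,\sigma^2),\qquad \hat\sigma^2\to_p\sigma^2,$$
*where*
$$\sigma^2=\iint_{\mathcal R_1}\frac{\kappa_{\alpha_0,W_{\alpha_0}}^2\,\Gamma}{g}\in(0,\infty).$$
*(b) If $\gamma\ge3$, then $\sup_{\mathcal P_\gamma}\mathbb E|\hat\tau-\tau_0|\le n^{-2/(\gamma+1)+o(1)}$.*

**Remark 2.** Part (a) includes independence, $\alpha_0=0$, although this point lies on the boundary of $\mathcal A$. It therefore justifies a Wald test of independence as well as Wald intervals.

**Theorem 3.** *Let $\gamma\ge3$ and $g_0\le\gamma/(8h)$. There is a constant $a_0>0$ such that, for large $n$, every estimator $\bar\tau$ based on the full case 2 data satisfies*
$$\sup_{\mathcal P_\gamma}\mathbb E|\bar\tau-\tau_0|\ge a_0\begin{cases}(\log n/n)^{1/2},&\gamma=3,\\ n^{-2/(\gamma+1)},&\gamma>3.\end{cases}$$
*The bound already holds with known unit exponential marginals and common visits, where $U$ is exponential with rate $\gamma$ and $V-U$ is independent of $U$ and uniform on $[c-4h,c+4h]$.*

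The threshold has a simple explanation. The generator at joint survival level $e^{-t}$ affects tau with weight about $e^{-2t}$. In the least favorable case, a fraction $e^{-(\gamma+1)t}$ of the subjects is informative about that level. The variance therefore behaves like $n^{-1}\int e^{(\gamma-3)t}dt$.

With bounded follow-up, tau depends on a part of the generator that the data do not reach. Averages of $\alpha_0$ remain estimable.

**Theorem 4.** *Suppose (C1) and (C2) hold, and (C3) holds only on $\mathcal R_4\cap\{p\le r\}$. Let $f\in C^2[0,\infty)$ be nonzero, with $f(0)=0$ and support in $[0,r_1)$ for some $r_1<r$. In (4), replace $t_n+4$ by $r_1$, and in the weights use $\kappa_{\hat\alpha,f}$. Then*
$$\sqrt n\left(\int f\hat\alpha-\sum_ik_ie_i-\int f\alpha_0\right)\to_dN(0,\sigma_f^2),$$
*where $\sigma_f^2=\iint\kappa_{\alpha_0,f}^2\Gamma/g\in(0,\infty)$. Also, $\hat\sigma^2\to_p\sigma_f^2$.*

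If $\int f=1$, the target equals the association parameter of [20] when the Clayton model is correct. Otherwise it is a weighted average of the cross-ratio minus one.

## 4. Examples

### 4.1. Generators

For suitable $M$, the class $\mathcal A$ contains the following families, where $w=e^{-t}$.

| Family | $\alpha(t)$ |
|---|---|
| Clayton, $\vartheta\ge0$ | $\vartheta$ |
| Frank, $\vartheta>0$ | $\vartheta w/(1-e^{-\vartheta w})-1$ |
| Ali–Mikhail–Haq, $0\le\vartheta<1$ | $\vartheta w/(1-\vartheta+\vartheta w)$ |
| Inverse Gaussian frailty, variance $\vartheta$ | $\vartheta/(1+\vartheta t)$ |

The class is convex, and it allows the cross-ratio to rise and fall with $t$.

### 4.2. Monitoring schemes

Suppose first that both marginals are exponential with rate $\lambda$. Let $U$ be exponential with rate $\nu$, and let $V-U$ be independent of $U$ and uniform on an interval of positive gaps. Then (C3) holds with $\gamma=\nu/\lambda$. By Theorems 2 and 3, uniform root-$n$ estimation of tau is possible exactly when $\nu<3\lambda$.

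For unequal exponential rates $\lambda_1\ge\lambda_2$, let $U$ and $V-U-\eta$ be independent exponentials with rate $\nu$. Then (C3) holds with $\gamma=\nu/\lambda_2$ on any strip satisfying $c-4h>\lambda_2\eta$.

## 5. Discussion

Under (C1)–(C3) with $\gamma<3$, two visits permit root-$n$ inference for Kendall's tau without a parametric copula, even when the visits are never close together.

Several questions remain open. We do not claim semiparametric efficiency, and our estimator uses only two of the available indicators. The bounds for $\gamma\ge3$ differ by a factor $n^{o(1)}$. Negative local dependence and unbounded cross-ratios, such as that of the Gumbel copula, are excluded. The constants $M,c,h,\gamma$ must be supplied. Our tuning sequences were chosen to simplify the proofs and are very conservative, and we have not studied finite sample performance.

## Appendix

Throughout, $n$ is large, and $K$ denotes a constant depending only on $M,c,h,g_0,\gamma,\pi,\chi$. Its value may change between occurrences. We write $x\lesssim y$ for $x\le KL^Ky$, and $O_*(y)$ for a term whose absolute value is $\lesssim y$. Let $|f|_2=|f|+|f'|+|f''|$.

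We repeatedly use two facts: $\delta(t+K)\le K\delta(t)$, and $\delta(t_n)=Le^{-\sqrt L/3}$ tends to zero faster than any power of $1/L$.

**Lemma 1.** *The following hold uniformly over $\mathcal A$.*

*(a) We have $\max(p,q)\le J\le p+q$, $J(0,q)=q$ and $0<J_p,J_q\le1$. All partial derivatives of $J$ of orders one to five are bounded by $K$.*

*(b) On $\mathcal R_4$, $J_q\ge J_p\ge1/\{K(1+p)\}$.*

*(c) We have $|W_\alpha|_2(t)\le K(1+t)e^{-2t}$.*

*(d) If $\alpha,\beta\in\mathcal A$ and $D(t)=\int_0^t(\beta-\alpha)$, then*
$$\left|\tau(\beta)-\tau(\alpha)-\int W_\alpha D'\right|\le2\iint_{0<s<t}e^{-2t}\{D(t)-D(s)\}^2\,ds\,dt.$$

**Proof.** The function $\Phi$ is convex and vanishes at zero, so it is superadditive and $\Phi(t)\le t\Phi'(t)$. Part (a) follows from this and repeated differentiation of (2).

For (b), use $\Phi'\le1+M\Phi$ and
$$\Phi(J)\le2\Phi(q)\le2q\Phi'(q)\le Kq\Phi'(p).$$

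For (c), write $W_\alpha=4mG$, where $m=\Phi/\Phi'\le t$ and $G(t)=\int_t^\infty e^{-2x-A(x)+A(t)}dx\le e^{-2t}$. Then differentiate, using $m'=1-\alpha m$ and $G'=\alpha G-e^{-2t}$.

For (d), apply $|e^{-y}-e^{-x}+e^{-x}(y-x)|\le(y-x)^2/2$, valid for $x,y\ge0$, inside (3). ∎

In particular, Lemma 1 and (5) give
$$|\hat\kappa|\le K(1+\hat J)^Ke^{-2\hat J},\tag{8}$$
and the same bound holds for $\kappa_{\alpha_0,W_{\alpha_0}}$ with the true $J$.

**Lemma 2.** *There is an event $\mathcal G$, determined by the pilot sample and all monitoring times, with $P(\mathcal G)\ge1-K/n$, on which the following hold.*

*(a) If $Z_i$ or $\tilde Z_i$ lies in $\mathcal R_3\cap\{p\le t_n+4\}$ and has first coordinate $p$, then $|\tilde Z_i-Z_i|\le KL^{-1/3}\delta(p)$.*

*(b) Each dyadic square $B$ in this region with side between $b_{\lfloor p_B\rfloor}$ and $1$ contains at least $K^{-1}n'|B|e^{-\gamma p_B}$ points $\tilde Z_i$ from each subsample, where $n'$ is the size of that subsample.*

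*(c) The function $\alpha_0$ satisfies every inequality (4) with its right side halved. Consequently, $\hat\alpha$ satisfies (4).*

**Proof.** Condition on the pilot monitoring times. Products of intervals in $(U,V)$ select at most $Kn^4$ different subsets of subjects. By Bernstein's inequality, with probability at least $1-1/n$, each of $Y=Y_1,Y_2,Y_1Y_2$ satisfies
$$\left|\sum Y_i-\sum\mu_i\right|\le K\left\{\left(L\sum\mu_i\right)^{1/2}+L\right\}\tag{9}$$
on all these subsets. Here $\mu_i$ is the conditional mean of $Y_i$.

By (C3), the laws of $H_1(U)$ and $H_2(V)$ dominate $K^{-1}e^{-\gamma x}dx$ on $[0,\infty)$ and $[c-7h/2,\infty)$, respectively. For $x\le t_n+K$, put
$$b=b(x)=\{Le^{(\gamma+1)x}/n_0\}^{1/3}\le KL^{-1/3}\delta(x).$$
Apply Chernoff's bound to a grid of intervals. With probability $1-O(1/n)$, every interval of length $b(x)$ adjacent to $x$ and inside the relevant range contains at least $K^{-1}n_0be^{-\gamma x}$ pilot values.

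Consider a pilot time $t$ with $H_j(t)=x$. Writing $\operatorname{Av}$ for the average response, the regression estimate there is
$$\min_{s\le t}\max_{s'\ge t}\operatorname{Av}[s,s']=\max_{s'\ge t}\min_{s\le t}\operatorname{Av}[s,s'].$$
For an upper bound, take $s$ to be the first pilot time with level at least $x-b$. For a lower bound, take $s'$ to be the last with level at most $x+b$. By (9), the estimate equals $e^{-x}$ times
$$1+O\left(b+\{Le^{(\gamma+1)x}/(n_0b)\}^{1/2}\right)=1+O(b).$$
Near $x=0$, the upper bound follows instead because the estimate is at most one. Monotonicity extends the result to times between pilot observations. It also shows that an estimated point in the stated region has its true coordinates in the ranges just treated. This proves (a).

For (b), the error in (a) is negligible relative to the side of $B$. Thus $\tilde Z_i\in B$ whenever $Z_i$ lies in the concentric square of half the side. The expected count in that square is at least $K^{-1}n'|B|e^{-\gamma p_B}$, which exceeds $L^2$. Chernoff's bound and a union bound apply.

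For (c), the subjects with $\tilde Z_i\in B$ form one of the subsets in (9), because the $\tilde H_j$ are monotone. Hence $|\sqrt{N_B}-(\sum\mu_i)^{1/2}|\le K\sqrt L$. By (a) and Lemma 1(a),
$$\mu_B(\alpha_0)=\{1+O(L^{-1/3}\delta(p_B))\}\sum\mu_i.$$
This gives the halved inequalities. The finitely many constraints are continuous in $\alpha$, so the countable dense set contains a solution of (4). ∎

We now work on $\mathcal G$. Let $J^0$ correspond to $\alpha_0$, and put
$$E=J^0-\hat J,\qquad D(t)=\int_0^t(\alpha_0-\hat\alpha).$$

**Lemma 3.** *If $z\in\mathcal R_2$ and $\hat J(z)\le t_n+2$, then every partial derivative of order $j\le3$ satisfies*
$$|\partial^jE(z)|\le K\delta(\hat J(z))^{1-j/5}.$$

**Proof.** First suppose $t=J^0(z)\le t_n+3$. Choose a power $\theta$ of $2$ comparable to $\delta(t)^{1/5}$. Let $Q$ be a square containing $z$ and consisting of $K_1^2$ dyadic squares of side $\theta$ in the positive quadrant. The absolute constant $K_1$ is chosen below. For large $n$, $Q\subset\mathcal R_3\cap\{p\le t_n+4\}$.

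For each constituent square $B$, Lemma 2(b) gives
$$\mu_B(\alpha_0)\ge K^{-1}n_0\theta^2e^{-(\gamma+1)t}\ge K^{-1}L^2\delta(t)^{-13/5}.$$
Both $\hat\alpha$ and $\alpha_0$ satisfy (4), so
$$\mu_B(\hat\alpha)/\mu_B(\alpha_0)=1+O(\delta(t)).$$
This ratio is a weighted average of values of $e^E$ on $B$. By the intermediate value theorem, each $B$ contains a point where $|E|\le K\delta(t)$.

Let $P$ be the Taylor polynomial of degree four of $E$ at $z$. Lemma 1(a) gives $|E-P|\le K\theta^5$ on $Q$. Equivalence of norms on polynomials of degree four gives
$$\sup_Q|\partial^jP|\le K_2(K_1\theta)^{-j}\sup_Q|P|$$
for an absolute constant $K_2$. Every point of $Q$ is within distance $\sqrt2\,\theta$ of one of the points just found. Therefore
$$\sup_Q|P|\le K\delta(t)+(2K_2/K_1)\sup_Q|P|.$$
Taking $K_1\ge4K_2$ yields $|\partial^jE(z)|\le K\delta(t)\theta^{-j}$.

In particular, $E=o(1)$ on $\mathcal R_2\cap\{J^0\le t_n+3\}$. Both $J^0$ and $\hat J$ increase along lines parallel to the diagonal. Hence this set contains $\mathcal R_2\cap\{\hat J\le t_n+2\}$, and $\delta(J^0)$ and $\delta(\hat J)$ are comparable there. ∎

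The next lemma recovers linear functionals of $\alpha_0-\hat\alpha$ from the values of $E$ on the strip.

**Lemma 4.** *(a) Let $f\in C^2$ satisfy $f(0)=0$ and have support in $[0,t_n]$. Then*
$$\left|\int fD'-\iint\kappa_{\hat\alpha,f}E\right|\lesssim\int|f|_2\,\delta^{8/5},$$
$$\iint|\kappa_{\hat\alpha,f}|\,\delta(\hat J)^a\lesssim\int|f|_2\,\delta^a,\qquad a\in\{1,8/5\}.$$
*(b) For $t\le t_n+1$, $|D(t)|\lesssim\delta(t)^{4/5}$.*

**Proof.** Consider a point covered by Lemma 3, and write $\delta=\delta(\hat J)$. Subtracting the logarithms of the first identity in (2) for the two generators gives
$$D(p)-D(\hat J)=\log(1+E_p/\hat J_p)+\alpha_0(\hat J)E+O(E^2).$$
The third identity in (2), Lemma 1(b) and Lemma 3 give $|\alpha_0(J^0)-\hat\alpha(\hat J)|\lesssim\delta^{3/5}$. Thus also $|\alpha_0(\hat J)-\hat\alpha(\hat J)|\lesssim\delta^{3/5}$. Since $|E|\le K\delta$ and $|\nabla E|\le K\delta^{4/5}$, we obtain
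$$\begin{aligned}D(p)-D(\hat J)&=E_p/\hat J_p+\hat\alpha(\hat J)E+O_*(\delta^{8/5}),\\ D(q)-D(\hat J)&=E_q/\hat J_q+\hat\alpha(\hat J)E+O_*(\delta^{8/5}).\end{aligned}\tag{10}$$

For (a), split $f=f_1+f_2$, where $f_1(t)=f(t)\chi(t-2c)$. Since $\pi$ integrates to one and $f(0)=0$,
$$\int f_1D'=\iint\omega_1\,\partial_p\{D(p)-D(q)\}=-\iint(\partial_p\omega_1)\{D(p)-D(q)\}.$$

For fixed $s\in[c-h,c+h]$, the map $p\mapsto\hat J(p,p+s)$ increases from $s$ to infinity with derivative $\hat J_p+\hat J_q$. The function $f_2$ vanishes on $[0,s]$. Changing variables gives
$$\int f_2D'=\iint\omega_2\,\partial_q\{D(\hat J)-D(p)\}=\iint(\partial_q\omega_2)\{D(p)-D(\hat J)\}.$$

Insert (10) into both expressions and integrate the derivatives of $E$ by parts. The boundary terms vanish because $E(0,q)=0$. The leading terms sum to $\iint\kappa_{\hat\alpha,f}E$.

It remains to bound the weights. The terms involving $\omega_1$ are supported in a fixed bounded set and are at most $K|f|_2(p)$. By Lemma 1, those involving $\omega_2$ are $O_*(|f|_2(\hat J))$. The Jacobian $(\hat J_p+\hat J_q)^{-1}$ is $O_*(1)$. Both assertions of (a) follow.

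For (b), (10) gives $|D(p)-D(q)|\lesssim\delta(0)^{4/5}$ on $\mathcal R_1\cap\{p\le c\}$. Two values $p,p'\in[0,c]$ at distance at most $h$ can be paired with the same $q$. Since $D(0)=0$, the claim follows on $[0,c]$.

For $t>c$, choose $p$ with $\hat J(p,p+c)=t$. Then $p\le t-c$, and (10) gives $|D(t)-D(p)|\lesssim\delta(t)^{4/5}$. At most $KL$ such steps lead back to $[0,c]$. ∎

**Proof of Theorem 1.** Take any $(p,q)$ with $t=\hat J(p,q)\le t_n-1$. Since $\Phi_0'=\hat\Phi'e^D$, Lemma 4(b) and integration by parts give, for $x\le t$,
$$\Phi_0(x)=\hat\Phi(x)+\int_0^x\{\hat\Phi(x)-\hat\Phi(y)\}D'(y)\,dy+O_*\{\hat\Phi(t)\delta(t)^{8/5}\}.$$
Subtract the expressions at $p$ and $q$ from that at $t$. Using $\hat\Phi(t)\le t\hat\Phi'(t)$, we get
$$\Phi_0(t)-\Phi_0(J^0(p,q))=\hat\Phi'(t)\left\{\int fD'+O_*(\delta(t)^{8/5})\right\},$$
where
$$f(y)=\frac{(\hat\Phi(t)-\hat\Phi(y))_+-(\hat\Phi(p)-\hat\Phi(y))_+-(\hat\Phi(q)-\hat\Phi(y))_+}{\hat\Phi'(t)}.$$
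This function vanishes at zero and is supported in $[0,t]$. Also, $|f'|\le1$, and $f'$ has total variation at most $K$. Apply Lemmas 3 and 4(a) to mollifications of its odd extension. In the limit, $|\int fD'|\lesssim\delta(t)$.

Within distance one of $t$, we have $\Phi_0'\ge\hat\Phi'(t)/K$. Hence $|J^0(p,q)-t|\lesssim\delta(t)$. The copula error is therefore
$$O_*(e^{-t}\delta(t))=O_*(n^{-1/3}+e^{-t_n}).$$
If $\hat J(p,q)>t_n-1$, monotonicity gives $J^0(p,q)\ge t_n-2$, so both copulas are at most $Ke^{-t_n}$. Finally, $e^{-t_n}=n^{-1/(\gamma+1)+o(1)}$. ∎

**Proof of Theorem 2.** Let $\mathbb E'$ denote expectation given the pilot sample and all monitoring times. Conditionally, the $k_i$ are fixed and the $e_i$ are independent. We work on $\mathcal G$ and initially ignore the truncation in (7).

*Bias.* Put
$$\rho_n=\int_0^{t_n}e^{-2t}\delta(t)^{8/5}dt+e^{-2t_n}.$$
The integrand is exponential in $t$, so it is bounded by its endpoint values. Thus
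$$\rho_n\lesssim n^{-8/15}+e^{-2t_n}.\tag{11}$$
Use Lemma 1(c)–(d), Lemma 4, and the bounds $|D'|\le M$ and $|D(t)|\le Mt$ beyond $t_n-1$. They give
$$\tau_0-\tau(\hat\alpha)=\iint\hat\kappa E+O_*(\rho_n).\tag{12}$$

If $k_i\ne0$, then $Z_i=(p_i,q_i)$ and $\tilde Z_i$ are within $o(1)$ of the support of $\hat\kappa$, so Lemmas 2 and 3 apply. With $\delta=\delta(\hat J(\tilde Z_i))$, Taylor expansion gives
$$\begin{aligned}\mathbb E'e_i&=e^{\hat J(\tilde Z_i)-J^0(Z_i)}-1-\hat J_p(e^{\tilde p_i-p_i}-1)-\hat J_q(e^{\tilde q_i-q_i}-1)\\&=-E(Z_i)+O(\delta^2).\end{aligned}$$
Every point $z$ in the square containing $\tilde Z_i$ is within $K\delta^{4/5}$ of $Z_i$. Lemma 3 therefore gives $|E(z)-E(Z_i)|\le K\delta^{8/5}$. All relevant squares are occupied, by Lemma 2(b). Summing over them and using Lemma 4(a),
$$\mathbb E'\sum_ik_ie_i=-\iint\hat\kappa E+O_*(\rho_n).$$
Together with (12), this proves
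$$|\mathbb E'\hat\tau-\tau_0|\lesssim\rho_n.\tag{13}$$

*Variance and risk.* Evaluate $\hat J$ at $\tilde Z_i$. By (8) and Lemmas 2 and 3,
$$|k_i|\le Kn^{-1}(1+\hat J)^Ke^{(\gamma-2)\hat J},\qquad |e_i|\le Ke^{\hat J},\qquad \mathbb E'e_i^2\le Ke^{\hat J}.\tag{14}$$
Let $\bar\kappa_B$ be the average of $\hat\kappa$ over $B$, and let $\bar\Gamma_B$ be the average of $\mathbb E'e_i^2$ over its subjects. Then
$$s_n^2:=n\sum_ik_i^2\,\mathbb E'e_i^2=\sum_B|B|\,\frac{\bar\kappa_B^2\,\bar\Gamma_B}{n_B/(n|B|)}.\tag{15}$$
This is the integral of a step function supported in $\mathcal R_2\cap\{\hat J\le t_n+1\}$ and bounded by
$$K(1+\hat J)^Ke^{(\gamma-3)\hat J}.$$

If $\gamma<3$, this bound is at most $K(1+q)^Ke^{(\gamma-3)q}$, which is integrable on $\mathcal R_2$. Hence $s_n^2\le K$. Also $\rho_n$ is smaller than $n^{-1/2}$ by a power of $n$. If $\gamma\ge3$, then
$$s_n^2/n\lesssim e^{(\gamma-3)t_n}/n\le e^{-4t_n}.$$
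Both risk bounds now follow from (11) and (13). Truncation cannot increase the error, and $\mathcal G^c$ contributes $O(1/n)$.

*Normality and the standard error.* Fix a law in $\mathcal P_\gamma$, with $\gamma<3$. Lemma 4(b) gives $D\to_p0$ locally uniformly. Since $D''$ is bounded, $\hat\alpha\to_p\alpha_0$ locally uniformly. The formulas in the proof of Lemma 1(c) then show that $\hat f$ and its first two derivatives converge locally uniformly in probability to those of $W_{\alpha_0}$. By Lemma 3 and (5), $\hat\kappa$ converges in the same sense to $\kappa_{\alpha_0,W_{\alpha_0}}$.

Fix a Lebesgue point $z$ of $g$ in the interior of $\mathcal R_2$, and let $B$ be the partition square containing it. By Lemma 2(a), $n_B$ lies between the numbers of true points in two concentric deterministic squares whose sides are $1\pm o(1)$ times that of $B$. Their expected counts diverge. Thus
$$n_B/(n|B|)\to_pg(z).$$
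Also, $\bar\Gamma_B\to_p\Gamma(z)$. The integrable bound above and dominated convergence in (15) give $s_n^2\to_p\sigma^2<\infty$.

The conditional means $\mathbb E'e_i$ tend uniformly to zero over subjects with $k_i\ne0$, and $n\sum k_i^2\le K$. Hence the conditional variance of $\sqrt n\sum k_ie_i$ is $s_n^2+o(1)$. By (14),
$$\max_i|k_ie_i|\lesssim n^{-1}\{1+e^{(\gamma-1)t_n}\}\le n^{-1}+e^{-2t_n},$$
so $\sqrt n\max_i|k_ie_i|\to0$ with a deterministic bound. The conditional Lindeberg theorem and (13) prove asymptotic normality. Truncation has no asymptotic effect because $0\le\tau_0<1$.

Moreover, $\mathbb E'\hat\sigma^2=s_n^2$, and the conditional variance of $\hat\sigma^2$ is $o(1)s_n^2$. Thus $\hat\sigma^2\to_p\sigma^2$.

*Positivity.* For $p>0$, all four values of $(Y_1,Y_2)$ have positive probability and (6) is nonconstant, so $\Gamma>0$. It remains to show that the kernel is nonzero.

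Take any smooth $D$ with $D(0)=0$ and compactly supported derivative. At $\alpha_0$, put
$$\xi(t)=\int_0^tD\Phi',\qquad \dot E=\frac{\xi(p)+\xi(q)-\xi(J)}{\Phi'(J)}.$$
Direct differentiation shows that $D$ and $\dot E$ satisfy (10) at $\alpha_0$ without remainder, and $\dot E(0,q)=0$. The integrations by parts in Lemma 4 therefore give
$$\iint\kappa_{\alpha_0,f}\dot E=\int fD'.\tag{16}$$
This applies to $f=W_{\alpha_0}$ because the weights decay exponentially and $\dot E$ grows at most linearly. We can choose $D$ so that the right side is nonzero. Hence $\sigma^2>0$. ∎

**Proof of Theorem 3.** Use the marginals and visits in the statement. They satisfy (C3). Take the constant function $\alpha_0=M/2$, and set
$$T=\frac{\log n}{\gamma+1},\qquad I=\int_0^Te^{(\gamma-3)t}dt,\qquad a=\frac{\epsilon}{\sqrt{nI}},$$
$$\alpha_1(t)=\alpha_0+ae^{(\gamma-1)t}\chi(t-T).$$
Since $ae^{(\gamma-1)T}\le K\epsilon$, we have $\alpha_1\in\mathcal A$ for small fixed $\epsilon$. For $D(t)=\int_0^t(\alpha_1-\alpha_0)$,
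$$0\le D(t),\,D'(t)\le Kae^{(\gamma-1)(t\wedge T)}\le K\epsilon.$$
Use (3), the inequality $1-e^{-x}\ge x/2$ on $[0,1]$, and $W_{\alpha_0}(t)\ge e^{-2t}/K$ for $t\ge1$. They give
$$\tau(\alpha_1)-\tau(\alpha_0)\ge\frac12\int W_{\alpha_0}D'\ge\frac{aI}{K}=\frac{\epsilon}{K}\sqrt{I/n}.\tag{17}$$

Reveal additionally $p=T_1\wedge V$, $q=T_2\wedge V$ and the two indicators $I(T_j\le V)$. The case 2 data are a function of these quantities and the visits. Given the visits, the likelihood is one of
$$e^{-J},\qquad e^{-J}J_p,\qquad e^{-J}J_q,\qquad e^{-J}\{1+\alpha(J)\}J_pJ_q.$$

Put $x=\max(p,q)$. Both generators satisfy $(\log\Phi)'\ge M/2$, so both values of $J$ lie in $[x,x+K]$. Since $\Phi_0\le\Phi_1\le e^D\Phi_0$, those values differ by at most $KD(x+K)$. By (2), the absolute log likelihood ratio is therefore at most
$$Kae^{(\gamma-1)(x\wedge T)}\le K\epsilon.$$
Furthermore,
$$P(x>t)\le2e^{-t}P(V>t)\le Ke^{-(\gamma+1)t}.$$
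The squared Hellinger distance for one subject is thus at most
$$Ka^2\,\mathbb Ee^{2(\gamma-1)(x\wedge T)}\le Ka^2I=K\epsilon^2/n.$$

For small $\epsilon$, the total variation distance between the two $n$-sample laws is at most $1/2$. Le Cam's two-point bound [17, Chapter 2] then shows that the maximal absolute-error risk is at least one eighth of the separation (17). Finally, $I=T$ when $\gamma=3$, and $I$ is of order $n^{(\gamma-3)/(\gamma+1)}$ when $\gamma>3$. ∎

**Proof of Theorem 4.** Constants may now depend on $r,r_1,f$. Choose $r_2<r_1$ with the support of $f$ contained in $[0,r_2)$. All relevant levels are bounded, so $\delta$ is comparable to $Ln^{-1/3}$ throughout.

The restricted condition (C3) bounds the laws of $H_1(U)$ and $H_2(V)$ below by a multiple of Lebesgue measure on $[0,r]$ and $[c-7h/2,r_1+c+7h/2]$, respectively. Hence the proof of Lemma 2 applies on $\mathcal R_3\cap\{p\le r_1\}$, and that of Lemma 3 applies on $\mathcal R_2\cap\{p\le r_2\}$.

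Because $\hat J\ge p$, Lemma 4(a) for this $f$ uses only points of the latter set. The target is linear in $\alpha$, so Lemma 4(a) directly replaces (12). The bias calculation in Theorem 2 then gives $O_*(n^{-8/15})$.

By (2) and (5), $\kappa_{\alpha,f}$ depends continuously on $J$ and its first three derivatives. Lemma 3 therefore gives $\kappa_{\hat\alpha,f}\to_p\kappa_{\alpha_0,f}$ uniformly. The summands $k_ie_i$ are $O(1/n)$, and (15) is an integral of bounded functions over a bounded set. The normality and variance arguments of Theorem 2 apply unchanged. Positivity follows from (16). ∎
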